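# A Sharp Threshold for Parallel Feature Selection with an Unknown Scoring Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In parallel feature selection, subsets of $N$ features are fixed in advance and scored, and the $d$ relevant features must be identified from the scores. We determine how many tests this takes when the scoring function is known only to increase as a test gains relevant features. Whenever $d\to\infty$ and $N/d\to\infty$, the optimal number is

$$(1+o(1))\min\left\{N,\ \frac{2d\log(N/d)}{\log\min\{d,\log\log(N/d)\}}+\frac{d\ln d}{\ln^2 2}\right\}.$$

The first summand is the cost of finding almost all relevant features, and the second is the cost of finding the last few. One design attains the bound for every such score. Its decoder only compares scores and uses $O(N\log N)$ operations. The lower bound holds for all designs, even when the score is a mutual information. For $d=N^{o(1)}$, a real-valued score of unknown form therefore beats the counting bound of Boolean group testing by an unbounded factor, but this factor is at most triply logarithmic.

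## 1 Introduction

A feature selection method searches a large collection of variables for the few that matter to a prediction task. Filter methods judge a candidate subset by a statistic such as mutual information. Wrapper methods judge it by the risk of a classifier. In both cases the score is a real number, and its dependence on the subset is governed by an unknown distribution.

Zhou et al. [18] proposed to choose all subsets beforehand, as in non-adaptive group testing, so that they can be scored in parallel. They showed that $O(C^{-2}\log N)$ tests suffice for a $[0,1]$-valued score that separates relevant from irrelevant features with margin $C$. Since $C\le 1/d$, this bound is at least of order $d^2\log N$. As a natural source of separability they introduced *monotone* scores, which increase whenever the set of relevant features in a test grows. We ask how many parallel tests a monotone score really requires.

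The answer is known in two neighboring models. If a test only reports whether it contains a relevant feature, the threshold for $d=N^\theta$ is $\max\{d\log(N/d),\,d\ln d/\ln^2 2\}$, by Coja-Oghlan et al. [6]. Bay, Price and Scarlett [3] treat general sparsities. If a test reports the *number* of relevant features, the threshold drops to $2d\log(N/d)/\log d$ [8, 11].

More general results also assume structure. For additive scores with unknown weights, $O(d\log N/\log d)$ tests suffice, and there are extensions to sparse polynomials [4, 10]. Generalized group testing allows a binary response that depends on the count [5]. Information-theoretic screening theory treats general responses, mainly for a specified model or for fixed $d$ [1, 17]. A monotone score has at least $2^d$ unknown values, usually far more than the number of tests. To our knowledge, its test complexity was not known even up to a constant factor.

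**Our technical contributions** We determine this complexity, with its leading constant, throughout the sublinear regime.

For the upper bound, we divide the features into blocks with at most $\log\log(N/d)$ relevant members. Inside a block, the *order* of the scores identifies these members, by a Sperner-type bound. For the lower bound, a few strong features scramble the scores, so that two tests can be usefully compared only when they contain the same strong features. We show that such tests are close to each other in every design, once a small set of features is discarded. The tests then fall into two kinds. One kind can locate features and the other can confirm the last few, so the two costs add.

Several ingredients are borrowed. Products of chains come from the two-part Sperner theorem [16], and decoding through hashed names follows list recovery [15]. Our refinement lemma combines Hopcroft's smaller-half accounting [14] with an average over sample size like Haussler's [13]. Counting outcome vectors by their variance goes back to [9, 8]. The use of Harris's inequality to hide a feature, and the constant $\ln^2 2$, come from the disguised-item arguments of [2, 6, 3].

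## 2 Parallel Feature Selection with Monotone Scores

**The general setting** There is an unknown set $F\subseteq[N]$ of known size $d$ and an unknown score $s:2^{[N]}\to\mathbb R$. A *scheme* chooses tests $T_1,\dots,T_t\subseteq[N]$, possibly at random, independently of $F$ and $s$. It receives their scores and outputs a set $\hat F$ of at most $d$ features.

We write $\log$ for the base-2 logarithm. All asymptotics refer to $d\to\infty$ and $N/d\to\infty$. Put

$$L=\log(N/d),\qquad b=\min\{d,\log L\},\qquad \lambda=\log b,$$

$$t_1=\frac{2dL}{\lambda},\qquad t_2=\frac{d\ln d}{\ln^2 2}.$$

**The scoring function** Our only assumption is the following.

**Definition 2.1** (Monotone scoring function)**.** The score $s$ is *monotone for $F$* if $T\cap F\subsetneq T'\cap F$ implies $s(T)<s(T')$.

After rescaling to $[0,1]$, this is Definition A.1 of [18] with an arbitrary, unknown margin $C>0$. Irrelevant features may affect the score. In particular, an estimate of a $C$-monotone score with error below $C/2$ is still monotone.

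Let $t(N,d)$ be the least number of tests of a scheme that outputs $F$ with probability at least $2/3$, for every $F$ and every $s$ monotone for $F$.

**Theorem 2.2.** *We have*

$$t(N,d)=(1+o(1))\min\{N,\ t_1+t_2\}.$$

*The upper bound is attained with success probability $1-o(1)$, by a decoder that uses $O(N\log N)$ operations and accesses scores only through comparisons.*

The term $t_1$ alone governs partial recovery.

**Theorem 2.3.** *Fix $\alpha\in(0,1]$ and $\xi>0$.*

1. *Some scheme with $(\alpha+o(1))t_1$ tests achieves $|\hat F\cap F|\ge(\alpha-\xi)d$ with probability $1-o(1)$, for every $F$ and every monotone score.*
2. *For every scheme with at most $\alpha t_1$ tests, there are $F$ and a monotone score depending only on $T\cap F$ such that $\mathbb P[|\hat F\cap F|\ge(\alpha+\xi)d]=o(1)$.*

**Corollary 2.4.** *Up to a factor $1+o(1)$,*

$$t(N,d)=\begin{cases}2d\log N/\log d, & d\le\log\log N,\\ 2d\log N/\log\log\log N, & \log\log N\le d\le N^{1/\log\log N},\\ d\ln d/\ln^2 2, & d=N^\theta\text{ with }0<\theta<1\text{ fixed}.\end{cases}$$

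The rest of this section describes the constructions. The proofs are in the supplementary material.

**Test design and feature identification** We begin with a small universe $[M]$ and a score $\sigma$ on its subsets. Call $E'\subseteq[M]$ *consistent* with a list of tests if $Q\cap E'\subsetneq Q'\cap E'$ implies $\sigma(Q)<\sigma(Q')$ for all $Q,Q'$ in the list.

**Lemma 2.5.** *There is $\kappa(k)=(2+o(1))k/\log k$ with the following property. Let $\sigma$ be monotone for $E\subseteq[M]$, where $|E|\le k$. Draw $q=\lceil\kappa(k)\log M\rceil$ independent uniform subsets of $[M]$. With probability at least $1-2^{k+4^k}/M$, the only consistent set of size $|E|$ is $E$.*

The factor $2^{4^k}$ limits $k$ to about $\log\log M$. This is the origin of the triple logarithm. Set

$$k=\lfloor b/\lambda\rfloor,\qquad B=\Big\lceil\frac{d}{k-k^{2/3}}\Big\rceil,\qquad M=2^{\lceil\sqrt L\rceil},\qquad R=\Big\lceil\frac{L+\sqrt L}{\log(M/k)}\Big\rceil,$$

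$$v=\lceil\log d+k^{-1/8}\log N\rceil,\qquad a=\lceil k^{-1/4}\log N\rceil.$$

Give each feature $j$ a *block* in $[B]$, a *cell* in $[2^k]$, and *names* $h_1(j),\dots,h_R(j)\in[M]$, all independent and uniform. The design has three parts, which are run together.

1. *Cell tests.* For each block and cell, test the features assigned to both.
2. *Name tests.* For each block and each $r\le R$, draw $q$ uniform sets $Q\subseteq[M]$. For each $Q$, test the features of the block with $h_r(j)\in Q$.
3. *Final tests.* Form $v$ independent random partitions of $[N]$, in which each feature picks one of $\lceil d/\ln2\rceil$ pools uniformly. Test every pool.

The decoder marks the $d$ highest-scoring cell tests. Consider a block with $\ell\le k$ marks. For each $r$, the decoder searches for an $\ell$-set $E_r\subseteq[M]$ consistent with the corresponding name tests. The block nominates those of its features that satisfy $h_r(j)\in E_r$ for all $r$. A block nominates nothing if it has more than $k$ marks, if a search fails, or if there would be more than $k$ nominees.

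Let $K$ be the set of all nominees. A final test is *private to $j$* if it contains $j$ and no member of $K\setminus\{j\}$. The *rank* $\rho(j)$ is the $a$-th largest score among these tests, or $-\infty$ if there are fewer than $a$. The output consists of the $d$ features of highest rank.

**Wide and narrow tests** Now fix any deterministic design. Add the empty test, for a total of $n=t+1$ tests.

A set $G\subseteq[N]$ partitions the tests into *classes* according to $T_i\cap G$. A feature $j$ divides each class into the tests that contain it and those that do not. It *splits* the class if both parts are nonempty. The smaller part, possibly empty, is its *minority* in that class, with ties broken arbitrarily. Let $c_G(j)$ be the total size of its minorities.

**Lemma 2.6.** *Let $G$ be the set of values of $\ell$ independent uniform features, where $\ell$ is uniform in $\{0,\dots,m-1\}$. For every design and every $\Lambda\ge1$,*

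$$\mathbb E\,\frac1N\sum_{j\in[N]}\min\{c_G(j),\Lambda\}\le\frac{n(2+\log\Lambda)}{m}.$$

Draw $G$ in this way with $m=\lceil d/\lambda\rceil$, and let $\Lambda=(L+n/d)^2$. Let $H=\{j:c_G(j)>\Lambda\}$. Let $D_i$ be the set of features outside $H$ that have test $i$ in a minority. Call $G$ *typical* if

$$|H|\le N/\lambda^2\qquad\text{and}\qquad\frac dN\sum_i|D_i|\le n\lambda^2(2+\log\Lambda).\tag{1}$$

We will see that this holds with probability $1-o(1)$. Test $i$ is *wide* if $|D_i|>\lambda N/d$, and *narrow* otherwise.

We extend $G$ to two random instances. Neither distribution depends on the design. In both, the variables $U_S$ for $S\ne\emptyset$ are independent and uniform on $[0,1]$, and $U_\emptyset=0$.

*Instance I.* Let $W$ be a uniform $(d-|G|)$-subset of $[N]\setminus G$, and let $F=G\cup W$. With $S=T\cap G$, define

$$s(T)=|S|+\tfrac12U_S+(dL)^{-2}|T\cap W|.\tag{2}$$

*Instance II.* Fix $\xi\in(0,1)$. Put $p=(1-2/\lambda)d/N$ and $u=\lfloor d^{1-\xi/2}\rfloor$.

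- Let $G'$ contain each feature independently with probability $p$. If $|G\cup G'|>d-u$, which has probability $o(1)$, use Instance I instead.
- Choose a uniform $2u$-set $X$ outside $G\cup G'$.
- Enlarge $G\cup G'$ to a $(d-u)$-set $G^*$ disjoint from $X$, using the smallest available indices.
- Choose a uniform $u$-subset $W$ of $X$, and let $F=G^*\cup W$.

Give weight $\omega_j=1$ to each $j\in W$, weight $1/(2u)$ to each *decoy* $j\in X\setminus W$, and weight $0$ to all other features. Let the variables $V_S$ be independent and uniform on $[0,d^3]$. With $S=T\cap G^*$, define

$$s(T)=|S|+\tfrac12U_S+d^{-3}e^{-V_S}\sum_{j\in T}\omega_j.\tag{3}$$

Both scores are monotone for $F$. The terms after $|S|$ sum to a number in $[0,1)$, so enlarging $S$ raises the score. For fixed $S$, one more member of $W$ raises it too, since all decoys together weigh only $1/2$.

In the next two statements, a deterministic scheme and a typical $G$ are fixed. The $o(1)$ terms are uniform over both.

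**Proposition 2.7.** *Suppose that $n=O(t_1)$ and that at most $\alpha t_1+1$ tests are wide. On Instance I, $\mathbb P[|\hat F\cap F|\ge(\alpha+\xi)d]=o(1)$ for every fixed $\xi>0$.*

**Proposition 2.8.** *Suppose that $n+t_1=O(t_2)$, that $n\le(1-\xi)N$, and that at most $(1-\xi)t_2$ tests are narrow. On Instance II, $\mathbb P[\hat F=F]=o(1)$.*

**Monotone scores for filters and wrappers** Consider a naive Bayes model on finite alphabets with all probabilities positive. Let $F$ consist of the features whose law depends on the label $Y$. The other features are jointly independent of $(\mathbf X_F,Y)$. Every posterior of $Y$ has full support, so $I(X_f;Y\mid\mathbf X_T)>0$ for $f\in F\setminus T$. Hence mutual information is monotone, and our scheme applies. The lower bounds also apply to scores of this kind.

**Proposition 2.9.** *The lower bounds of Theorems 2.2 and 2.3 remain true when the monotone score is required to be either of the following:*

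1. *$I(\mathbf X_T;Y)$ in a multi-class model with conditionally independent features;*
2. *$I(\mathbf X_T;Y)$, or the Bayes accuracy, for a binary label and ternary features.*

## 3 Comparison with earlier bounds

| Information returned by a test | Number of parallel tests |
|---|---|
| Boolean outcome, $d=N^\theta$ [6] | $(1+o(1))\max\{dL,t_2\}$ |
| Count of relevant features, $d=N^\theta$ [8, 11] | $(2+o(1))dL/\log d$ |
| Unknown additive score [4] | $O(d\log N/\log d)$ |
| Unknown monotone score [18] | $O(C^{-2}\log N)$, where $C\le1/d$ |
| Unknown monotone score, this paper | $(1+o(1))\min\{N,t_1+t_2\}$ |

For $d\le\log\log N$, an unknown monotone score is as useful as an exact count. For $d=N^\theta$, it is more useful than a Boolean outcome, to first order, exactly when $\theta<\ln2/(1+\ln2)\approx0.409$.

These results are asymptotic, and $\lambda$ grows too slowly for us to claim a practical speedup. They concern monotone scores, a subclass of the separable scores of [18]. The lower bound $t_2$ uses decoys that affect the score slightly, as Definition 2.1 permits. For scores that depend only on $T\cap F$, we prove only the lower bound $t_1$. It is sharp for exact recovery when $\log d=o(\log N/\log\log\log N)$. We leave adaptive schemes open.

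## Supplementary Material

## A Proofs for Section 2

Throughout, $d$ and $N/d$ are sufficiently large.

### A.1 Proof of Lemma 2.5

The set $E$ is consistent by monotonicity. Fix $E'\ne E$ of the same size, and let $r=|E\setminus E'|=|E'\setminus E|$. Write the trace of a test on $E\cup E'$ as $(z,x,y)$, where $z\subseteq E\cap E'$, $x\subseteq E\setminus E'$ and $y\subseteq E'\setminus E$.

Say that $(z,x,y)$ and $(z,x',y')$ *conflict* if $x\subsetneq x'$ and $y\supsetneq y'$. Monotonicity for $E$ makes the first score smaller, and consistency of $E'$ would make it larger. So if $E'$ is consistent, the traces of the tests form a family without conflicts.

The subsets of an $r$-set can be partitioned into $w=\binom r{\lfloor r/2\rfloor}$ chains [7]. Fix $z$, a chain of length $\ell$ for $x$, and a chain of length $\ell'$ for $y$. Two points of the product conflict if their positions in the chains have the same sum. A family without conflicts therefore contains at most $\ell+\ell'-1$ of these points. Summing over pairs of chains gives at most $2w2^r-w^2$ points for each $z$.

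Since $w2^{-r}\le\min\{1/2,r^{-1/2}\}$, such a family has density at most

$$\pi_r=\min\{3/4,\ 2/\sqrt r\}.$$

There are at most $2^{4^k}$ families of traces. Hence $E'$ is consistent with probability at most $2^{4^k}\pi_r^q$.

Define

$$\kappa(k)=\max_{1\le r\le k}\frac{r+1}{\log(1/\pi_r)}.$$

Terms with $r\le k/\log^2k$ are $O(k/\log^2k)$. The other terms have denominator $(\frac12-o(1))\log k$. Thus $\kappa(k)=(2+o(1))k/\log k$.

By the choice of $q$, we have $\pi_r^q\le M^{-r-1}$. There are at most $\binom krM^r$ sets $E'$ for each $r$, and a union bound gives $2^{k+4^k}/M$. □

### A.2 Proof of the upper bounds in Theorems 2.2 and 2.3

Testing all singletons and taking the best $d$ uses $N$ tests. It remains to analyze the scheme of Section 2.

*Number of tests.* We have $k\to\infty$, $k=o(d)$, $\log k\sim\lambda$ and $4^k=L^{o(1)}$. Also $B\sim d/k$ and $R\log M\sim L$. So there are $B2^k=o(t_1)$ cell tests and $BRq\sim t_1$ name tests. Since $\log N=L+\log d$ and $\lambda=o(k^{1/8})$, there are $(1+o(1))t_2+o(t_1)$ final tests.

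*Nominees.* Let $F_\beta$ be the set of relevant features in block $\beta$. Call the block *clean* if:

1. $|F_\beta|\le k$;
2. for each $r$, the map $h_r$ is injective on $F_\beta$, and $h_r(F_\beta)$ is the only consistent set of its size;
3. no irrelevant feature $j$ of the block has $h_r(j)\in h_r(F_\beta)$ for all $r$.

Consider a fixed block, or the block of a fixed relevant feature. Since $d/B\le k-k^{2/3}$, the Chernoff bound shows that condition 1 fails with probability at most $\exp(-k^{1/3}/2)$.

Condition on the blocks of the relevant features, and suppose that condition 1 holds. Once all blocks and names are fixed, the score of a name test is a function of $Q$ that is monotone for $h_r(F_\beta)$. By Lemma 2.5, condition 2 fails with probability at most $R(k^2+2^{k+4^k})/M$. Condition 3 fails with probability at most

$$(N/B)(k/M)^R\le k2^{-\sqrt L}.$$

Both bounds are $2^{-(1-o(1))\sqrt L}$. As $k\le\log L$, the block is unclean with probability at most

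$$\delta=2\exp(-k^{1/3}/2).$$

Let $Z$ count the pairs of relevant features that share a cell test. Then $\mathbb EZ\le dk2^{-k}$. Between $d-Z$ and $d$ cell tests meet $F$, and they outscore all the others. They are therefore all marked, along with at most $Z$ others. So all but $2Z$ blocks receive exactly $|F_\beta|$ marks.

A clean block with the right number of marks nominates exactly $F_\beta$. No block nominates more than $k$ features. Hence

$$\mathbb E|K\triangle F|\le\delta d+\delta Bk+4k\,\mathbb EZ\le4\delta d.$$

By Markov's inequality, with probability $1-o(1)$,

$$|K\triangle F|\le\sqrt\delta\,d.\tag{4}$$

For Theorem 2.3(1), omit the final tests and run name tests in only the first $\lceil\alpha B\rceil$ blocks. These blocks contain $(\alpha+o(1))d$ relevant features with probability $1-o(1)$. Output their nominees, truncated to $d$ features if necessary. By (4), only $o(d)$ of their relevant features are lost.

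*Exact recovery.* Condition on a set $K$ satisfying (4). The final tests are independent of $K$. In each partition, the pool of $j$ fails to be private with probability at most $\frac12+O(\sqrt\delta+1/d)$. The probability that $j$ has fewer than $a$ private tests is thus at most

$$\binom va\Big(\tfrac12+O(\sqrt\delta+1/d)\Big)^{v-a}\le2^{-v+o(k^{-1/8}\log N)}=o(1/d).$$

Here we used $v\le2\log N$, $k\le d$, and $\log\binom va=O(k^{-1/4}\log k\log N)$.

If $j\notin F$, a private test of $j$ can meet $F$ only in $F\setminus K$. In each partition this has probability at most $\sqrt\delta$. It happens in $a$ or more partitions with probability at most

$$2^v\delta^{a/2}\le N^{2-\Omega(k^{1/12})}=o(1/N).$$

With probability $1-o(1)$, therefore, the relevant features are exactly those with at least $a$ private tests meeting $F$. Every test that meets $F$ outscores every test that misses it. So the relevant features have the $d$ highest ranks.

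*Running time.* The exhaustive searches take $d\,2^{O(k\sqrt L)}=d\,2^{o(L)}=O(N)$ operations. Marking cells, checking names and computing ranks take $O(N\log N)$. □

### A.3 Proof of Lemma 2.6

Take any sequence $g_1,\dots,g_m$ of features, and put $G_\ell=\{g_1,\dots,g_\ell\}$. Refine the partition of the tests by one feature at a time. Charge each split the smaller of $\Lambda$ and the size of its minority.

The potential $\sum_P\max\{|P|-\Lambda,0\}$, summed over classes $P$, starts below $n$ and never increases. It drops by $\Lambda$ when the minority exceeds $\Lambda$. Such splits are therefore charged at most $n$ in total.

For every other split, charge one unit to each test in the minority. The new class of that test has size at most $\Lambda$, and at most half the size of its old class. So each test is charged at most $1+\log\Lambda$ times. It follows that

$$\sum_{\ell=0}^{m-1}\min\{c_{G_\ell}(g_{\ell+1}),\Lambda\}\le n(2+\log\Lambda).$$

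Take the $g_\ell$ independent and uniform, take expectations, and divide by $m$. □

With the parameters of Section 2, the lemma gives

$$\frac{\mathbb E|H|}N\le\frac{\lambda(2+\log\Lambda)}{\sqrt\Lambda},\qquad \frac dN\,\mathbb E\sum_i|D_i|\le n\lambda(2+\log\Lambda).$$

The first bound is $o(\lambda^{-2})$, because $\sqrt\Lambda\ge L$ and $\lambda\le\log\log L$. By Markov's inequality, $G$ is typical with probability $1-o(1)$.

### A.4 Proof of Proposition 2.7

*Only differences within a class are visible.* Choose a reference test in each class, taking the empty test in its own class. Let $\Delta_i$ be $|T_i\cap W|$ minus the same count for the reference test of its class.

Replace $|T_i\cap W|$ by $\Delta_i$ in (2). In the class with $S=\emptyset$ nothing changes. In any other class, the replacement amounts to shifting $U_S$ by at most $2/(dL^2)$. Given $W$, the law of the score vector therefore changes by at most $2n/(dL^2)=o(1)$ in total variation. We may assume that $\hat F$ is a function of $\Delta$ and of $U$, where $U$ is independent of $W$.

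*The differences take few values.* For $j\in D_i$, put $e_{ij}=1$ if $j\in T_i$ and $e_{ij}=-1$ otherwise. Put $e_{ij}=0$ for $j\notin D_i$. For each $j\notin H$, the quantity $\mathbf 1[j\in T_i]-e_{ij}$ is constant on every class. Hence $\Delta$ is determined by $W\cap H$ and the integers

$$Z_i=\sum_{j\in W}e_{ij}.$$

Each feature lies in $W$ with probability at most $d/N$. By (1), we have $|W\cap H|\le d/\lambda$ with probability at least $1-1/\lambda$. There are at most $(eN\lambda/d)^{d/\lambda}=2^{o(dL)}$ sets that small.

The variance formula for sampling without replacement gives $\operatorname{Var}Z_i\le(d/N)|D_i|$. Over narrow tests, these variances sum to at most $n\lambda$. Over wide tests, (1) and $\Lambda=O(L^2)$ bound their sum by

$$\min\{nd,\ n\lambda^2(2+\log\Lambda)\}=O(n\lambda^2b).$$

With probability $1-o(1)$, the narrow part of $Z$ is therefore within squared Euclidean distance $n\lambda^2$ of its mean. Likewise, the wide part is within squared distance $n\lambda^3b$ of its mean.

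For $r\le n$ and $V\ge1$, a ball of squared radius $nV$ in $\mathbb R^r$ contains at most $2^{O(n)}V^{r/2}$ integer points. Indeed, the unit cubes around these points lie in a ball of radius $\varrho=\frac32\sqrt{nV}$, whose volume is at most $(2\pi e\varrho^2/r)^{r/2}$.

Outside an event of probability $o(1)$, the vector $\Delta$ thus lies in a fixed set whose size has logarithm at most

$$\tfrac12(\alpha t_1+1)\log b+O(n\log\lambda)+o(dL)=(\alpha+o(1))dL.$$

*Few outputs cannot cover $W$.* Fix $U$. Each vector in this set gives one output of size at most $d$. A fixed output contains at least $x$ members of $W$ with probability at most $2^d(d/N)^x=2^{d-xL}$. Take $x=(\alpha+\xi/2)d$ and apply a union bound. Since $|G|=o(d)$, the claim follows. □

### A.5 Proof of Proposition 2.8

The assumptions give $n=O(d\log d)$ and $L=O(\log^2d)$. Hence $\Lambda=d^{o(1)}$. Put

$$z=3\ln d/p=Nd^{-1+o(1)}.$$

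The set $G'$ misses a given set of size greater than $z$ with probability at most $d^{-3}$. So with probability $1-o(1)$,

$$G'\text{ meets every }D_i\text{ and every }T_i\triangle T_{i'}\text{ of size greater than }z.\tag{5}$$

*Many features are hidden.* Let $n_0$ be the number of narrow tests and $n_1$ the number of tests with $|D_i|=1$. Then $n_1\le n_0\le(1-\xi)N$. Let $J$ consist of the features $j\notin G\cup H$ for which no $D_i$ equals $\{j\}$. Then

$$|J|\ge(1-o(1))(N-n_1)=\Omega(N).$$

Call $j\in J$ *hidden* if $j\notin G'$ and $G'$ meets $D_i\setminus\{j\}$ for every $D_i\ni j$ of size at most $z$.

Harris's inequality [12] states that increasing events are positively correlated under a product measure. With $\psi(y)=-\ln(1-e^{-y})$ and $y_i=p(|D_i|-1)$, it gives

$$\mathbb P[j\text{ hidden}]\ge(1-p)e^{-\Phi_j},\qquad\Phi_j=\sum_{i:\,j\in D_i}\psi(y_i).$$

Only tests with $|D_i|\ge2$ contribute to $\sum_{j\in J}\Phi_j$. Each contributes at most

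$$|D_i|\psi(y_i)\le\frac{y_i\psi(y_i)+p\psi(p)}p.$$

We have $p\psi(p)=o(1)$ and

$$\sup_{y>0}y\psi(y)=\max_{0<x<1}\ln x\,\ln(1-x)=\ln^2 2.$$

For wide tests, $y_i\ge\lambda-3$, so $y_i\psi(y_i)=o(1)$. Using $(n_0-n_1)/(N-n_1)\le n_0/N$, we obtain

$$\frac1{|J|}\sum_{j\in J}\Phi_j\le\frac{(n_0-n_1)\ln^22+o(n)}{p|J|}\le(1-\xi+o(1))\ln d.$$

By Jensen's inequality, the expected number $\mu$ of hidden features is at least $Nd^{-1+\xi-o(1)}$.

Every feature belongs to at most $\Lambda$ sets $D_i$. Its membership in $G'$ therefore affects at most $1+\Lambda z$ of the events "$j$ is hidden". Expand the indicators of these events in the orthonormal product basis. Each nonconstant basis function occurs in at most $1+\Lambda z$ expansions. By Cauchy–Schwarz, the variance of the sum is at most $(1+\Lambda z)\mu=o(\mu^2)$.

So with probability $1-o(1)$, at least $\mu/2$ features are hidden. Fix such a $G'$ that also satisfies (5) and $|G\cup G'|\le d-u$.

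*Hidden features split only small classes.* Suppose that a hidden feature $j$ splits a class $P$ of $G\cup G'$. Then $P$ contains a test $i$ with $j\in D_i$. In particular, $j$ splits at most $\Lambda$ classes.

By the definition of hidden, or by (5), some $j'\in G'$ lies in $D_i$. The class $P$ is then contained in a minority of $j'$, so $|P|\le\Lambda$. By (5), any two tests of $P$ differ in at most $z$ features. So at most $\Lambda z$ features split $P$.

Call another feature a *rival* of $j$ if it splits a class that $j$ splits. We have shown that $j$ has at most $\Lambda^2z$ rivals.

Let $I$ be the set of hidden members of $X$ that have no rival in $X$. The number of hidden members of $X$ is hypergeometric with mean at least $d^{\xi/2-o(1)}$. Given that a hidden $j$ lies in $X$, it has a rival in $X$ with probability $O(u\Lambda^2z/N)=o(1)$. By the inequalities of Chebyshev and Markov, $|I|\to\infty$ in probability. Note that $I$ does not depend on $W$.

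*The scores do not reveal $W\cap I$.* Fix $X$ and $W\setminus I$. Different classes of $G^*$ use independent pairs $(U_S,V_S)$. For each class $P$ there are two cases.

- *No member of $I$ splits $P$.* Then $I$ contributes the same weight, at most $u+1$, to every test of $P$. Removing this weight shifts $U_S$ by at most $2(u+1)d^{-3}$.
- *Some $j\in I$ splits $P$.* Then no other member of $X$ does. On $P$, the total weight is a constant plus $\omega_j\mathbf 1[j\in T]$. Remove the constant as before. Then replace $\omega_j$ by $1$, which shifts $V_S$ by at most $\ln(2u)$.

For $S=\emptyset$, the constant to be removed is zero, because the class contains the empty test.

These changes cost $O(d^{-2})$ in total variation per class, and $o(1)$ altogether. After them, the law of the scores does not depend on $W\cap I$.

Given $W\setminus I$, the set $W\cap I$ is uniform among the subsets of $I$ of a known size. There are at least $|I|$ such subsets unless that size is $0$ or $|I|$, which has probability at most $2^{1-|I|}$. Given $X$, the success probability is therefore at most $1/|I|+2^{1-|I|}+o(1)$. Since $|I|\to\infty$ in probability, the claim follows. □

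### A.6 Proof of the lower bounds in Theorems 2.2 and 2.3

The instance distributions do not depend on the design. It therefore suffices to bound the average success of every deterministic scheme. Averaging then gives a bad fixed instance for every randomized scheme.

Theorem 2.3(2) follows directly from Proposition 2.7, since $G$ is typical with probability $1-o(1)$.

For Theorem 2.2, fix $\xi\in(0,1/2)$ and suppose that $t\le(1-2\xi)\min\{N,t_1+t_2\}$ along some sequence. Choose Instance I or II by a fair coin. Pass to a subsequence on which $t_1/t_2$ converges in $[0,\infty]$.

- If the limit is $\infty$, then $n\le(1-\xi)t_1$, and Proposition 2.7 applies with $\alpha=1-\xi$.
- If the limit is $0$, then $n\le(1-\xi)\min\{N,t_2\}$, and Proposition 2.8 applies.
- Otherwise the growth conditions of both propositions hold, and $n\le(1-\xi)\min\{N,t_1+t_2\}$. For each typical $G$, either at most $(1-\xi)t_1$ tests are wide or at most $(1-\xi)t_2$ are narrow. So one of the propositions applies.

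In every case the success probability is at most $1/2+o(1)<2/3$. □

### A.7 Proof of Proposition 2.9

Let $\Omega=F$ in Instance I and $\Omega=G^*\cup X$ in Instance II. In both, $s(\emptyset)=0$ and $s(T)$ depends only on $T\cap\Omega$. Adding a member of $\Omega$ raises $s$ by at least some $c=c(N,d)>0$.

Choose $\Gamma=\Gamma(N,d)$ with $e^{-\Gamma c}\le1/(2N)$, and put $s'=1-e^{-\Gamma s}$. This is a fixed, strictly increasing transformation. So $s'$ is monotone for $F$, and observing $s'$ is equivalent to observing $s$.

For $S\subseteq\Omega$, define

$$w_S=\sum_{S\subseteq T\subseteq\Omega}(-1)^{|T\setminus S|}e^{-\Gamma s(T)}\ \ge\ e^{-\Gamma s(S)}\Big(2-\big(1+\tfrac1{2N}\big)^N\Big)>0.$$

By Möbius inversion, $\sum_{S\supseteq T}w_S=e^{-\Gamma s(T)}$ for $T\subseteq\Omega$. In particular, the $w_S$ sum to $1$. The random set $A$ that equals $\Omega\setminus S$ with probability $w_S$ therefore satisfies

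$$\mathbb P[A\cap T\ne\emptyset]=s'(T)\qquad\text{for all }T\subseteq[N].$$

For item 1, take independent bits $Y_S$ of entropy $w_S$, and let $Y=(Y_S)_S$. For $j\in\Omega$, let $X_j=(Y_S)_{S\not\ni j}$. Let all other features be independent coins. The features are conditionally independent given $Y$, and

$$I(\mathbf X_T;Y)=\sum_{S\not\supseteq T\cap\Omega}w_S=s'(T).$$

For item 2, let $Y$ be a fair bit independent of $A$. Let $X_j=Y$ if $j\in A$, and let $X_j$ be an erasure symbol otherwise. Then $\mathbf X_T$ reveals $Y$ when $A$ meets $T$, and otherwise leaves $Y$ uniform. Its mutual information with $Y$ is $s'(T)$, and its Bayes accuracy is $(1+s'(T))/2$. □
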